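\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yt}{\tilde{Y}}

\begin{document}

\title{An Elementary Proof of the\\ Strong Functional Representation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the strong functional
representation lemma of Li and El Gamal: if $X$ and $Y$ take values in Polish
spaces and $I(X;Y)<\infty$, then $Y$ is a function of $X$ and a random variable
$Z$ independent of $X$ such that $I(X;Z|Y)\le\log(I(X;Y)+1)+4$ bits. We take $Z$
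to be a table of i.i.d.\ samples and select one entry by an explicit acceptance
rule. A telescoping product shows that the entry has the required distribution,
that its row is geometric, and that its column is conditionally uniform. The
bound, with the original constant $4$, then follows from the inequalities of
Jensen and Gibbs. The proof uses no Poisson process, no recursively defined
sampler, and no boundedness assumption on the density ratio.
\end{abstract}

\section{Introduction}

Given a pair of random variables $(X,Y)$, the functional representation
lemma~\cite[p.~626]{elgamal2011} supplies a random variable $Z$ that is
independent of $X$ and, together with $X$, determines $Y$. Whichever $Z$ is
chosen, at least $I(X;Y)$ bits of uncertainty about $Y$ remain once $Z$ is known.
Li and El Gamal~\cite{li2018} proved that little more need remain. For random
variables in Polish spaces with $I(X;Y)<\infty$, their \emph{strong functional
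representation lemma} (SFRL) provides a $Z$ with
\begin{equation}
H(Y|Z)\le I(X;Y)+\log(I(X;Y)+1)+4, \label{eq:hyz}
\end{equation}
or equivalently $I(X;Z|Y)\le\log(I(X;Y)+1)+4$. They derived from it one-shot
results for channel simulation and for several source coding problems.

In this paper, we prove the SFRL by a direct calculation with independent random
variables. The idea is as follows. Let $r$ be the density of $\P_{XY}$ with
respect to $\P_X\times\P_Y$. It would be natural to hide $Y$ among i.i.d.\ samples
from $\P_Y$ at a position $K$ that is uniform on
$\{1,\ldots,\lceil r(X,Y)\rceil\}$, since $\log K$ is then about $I(X;Y)$ on
average. The obstacle is that the samples must be independent of $X$. We show that
the obstacle disappears if we allow failure with probability $1/2$. After a failure
we start again with a fresh row of samples. The number $J$ of the successful row
has an entropy of two bits, and the pair $(J,K)$ identifies $Y$.

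The earlier proofs known to us follow two main routes. The first is the greedy
rejection sampler of Harsha {\it et al.}~\cite{harsha2010}, refined by Braverman
and Garg~\cite{braverman2014} and analyzed on general spaces by Flamich and
Theis~\cite{flamich2023a}. It cuts $r$ into layers whose heights are defined
recursively from the probability that the sampler is still running. One has to
show that these layers exhaust $r$, and then to estimate the expected logarithm of
that probability at the stopping time.

The second route uses Poisson processes. The proof in~\cite{li2018} obtains the
distribution of the selected point from the marking and displacement theorems, and
bounds its index by conditioning the process on that point.
See~\cite{li2021,li2024,li2025} for sharper bounds, \cite{flamich2023b} for a
greedy variant, and~\cite{yehudayoff2026} for an exposition on finite alphabets.
The recent proofs of Li~\cite{li2026} and of Flamich {\it et al.}~\cite{flamich2026}
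avoid the conditioning. They use the Mecke equation and Campbell's formula,
respectively, to bound $H(Y|Z)$ by a differential entropy, which is then compared
with $I(X;Y)$. Hill {\it et al.}~\cite{hill2026} obtain a bound of this kind from
ordinary rejection sampling and Wald's identity, but only for bounded $r$.

Our proof needs none of these tools. The layers are given by a formula, and one
identity, \eqref{eq:law} below, shows at once that an entry is selected, that it
has the right distribution, and that its index has the distribution described
above. What is left is to bound the entropy of a mixture of uniform distributions.
The gain is in simplicity and not in the constant; for instance, the bound
$I(X;Y)+\log(I(X;Y)+2)+1$ of~\cite{li2026} is smaller than~\eqref{eq:hyz}.

Several ingredients are borrowed. Assigning the $k$-th layer of $r$ to the $k$-th
sample, and correcting for the probability of reaching that sample, goes back
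to~\cite{harsha2010}. Our correction factor is that of the single-item case of
Alaei's magician's problem~\cite{alaei2014}, which is now a standard example of an
online contention resolution scheme~\cite{feldman2021}. Phan and
Khisti~\cite{phan2025} use a two-part index, consisting of a group and a rank
within the group, for rejection sampling with bounded $r$. A uniform height under
the graph of $r$, of which our $K$ is a discrete version, underlies the functional
information of~\cite{hill2026,li2026,flamich2026}. The comparison with a power law
and the cardinality argument follow~\cite{li2018}, and our use of Jensen's
inequality follows~\cite{li2024}. To our knowledge, the new point is that fixed
layers, combined with the magician's rule and restarts, give an exact sampler whose
index has a prescribed distribution.

Section~\ref{sec:sfrl} states the SFRL, defines the construction, and proves the
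inequality in full. Section~\ref{sec:sim} describes the resulting code for channel
simulation. The cardinality bound for finite alphabets is proved in the Appendix.

\subsection*{Notation}

Logarithms are to base 2, and information is measured in bits. The distribution of
$X$ is $\P_X$ and its alphabet is $\Xc$. If $Y$ is discrete given $Z$, then
$H(Y|Z)$ denotes the average entropy of its conditional distribution. We use the
chain rule for mutual information, which is valid on Polish
spaces~\cite{gray2011}, and Gibbs' inequality: $H(K)\le\E[-\log q(K)]$ for a
discrete $K$ and positive weights with $\sum_k q(k)\le1$.

\section{Strong Functional Representation Lemma}\label{sec:sfrl}

We prove the following statement, which is Theorem~1 of~\cite{li2018}.

\begin{thm}[Strong functional representation lemma]\label{thm:sfrl}
Let $X$ and $Y$ take values in Polish spaces, and suppose that $I(X;Y)<\infty$.
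Then there are a random variable $Z$ independent of $X$ and a measurable function
$g$ such that $Y=g(X,Z)$ almost surely and
\[
I(X;Z|Y)\le\log(I(X;Y)+1)+4.
\]
If $\Xc$ and $\Yc$ are finite, $Z$ can be chosen with
$|\Zc|\le|\Xc|(|\Yc|-1)+2$.
\end{thm}

As usual, $Z$ may live on an extension of the probability space. It is enough to
construct $Z$ independent of $X$ with $(X,g(X,Z))\sim\P_{XY}$, because $Z$ can then
be attached to the given pair by drawing it from its conditional distribution given
$(X,g(X,Z))$.

Write $I=I(X;Y)$. Since $I$ is finite, $\P_{XY}$ has a density
$r:\Xc\times\Yc\to[0,\infty)$ with respect to $\P_X\times\P_Y$. After changing $r$
for a null set of $x$, we may assume that $\int r(x,y)\,\P_Y(dy)=1$ for every $x$.
The random variable $R=r(X,Y)$ is almost surely positive, and
\begin{equation}
\E[\log R]=I,\qquad \E[1/R]=(\P_X\times\P_Y)\{r>0\}\le1. \label{eq:R}
\end{equation}

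\begin{defn}[Layered functional representation]\label{def:layer}
Cut $r$ into equal layers of height at most one: for $k=1,2,\ldots$, let
\[
r_k(x,y)=\begin{cases}
r(x,y)/\lceil r(x,y)\rceil & \text{if } k\le\lceil r(x,y)\rceil,\\
0 & \text{otherwise,}
\end{cases}
\]
and put
\[
p_k(x)=\int r_k(x,y)\,\P_Y(dy),\qquad c_k(x)=2-\sum_{i<k}p_i(x).
\]
Let $Z=\{(\Yt_{jk},U_{jk})\}_{j,k\ge1}$ be a table of i.i.d.\ pairs with
distribution $\P_Y\times\mathrm{Unif}[0,1]$, independent of $X$. The entry in row
$j$ and column $k$ is \emph{accepted} if
\[
U_{jk}<\frac{r_k(X,\Yt_{jk})}{c_k(X)}.
\]
Let $J$ be the first row that contains an accepted entry, let $K$ be the first
accepted column in that row, and set $g(X,Z)=\Yt_{JK}$. (If no entry is accepted,
take $J=K=1$.)
\end{defn}

The following example shows the purpose of the divisor $c_k$.

\begin{example}
Let $X\sim\mathrm{Bern}(1/2)$, and let $Y\in[0,1]$ have conditional density $2y$
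given $X=1$ and $2(1-y)$ given $X=0$, so that $Y$ is uniform. Take $x=1$. Then
$r=2y$ has two layers: $(r_1,r_2)=(2y,0)$ for $y\le1/2$, and $(r_1,r_2)=(y,y)$ for
$y>1/2$. Hence $p_1=5/8$, $c_1=2$ and $c_2=11/8$. The first entry of a row is
selected with value $y$ with density $r_1/2$, and is rejected with probability
$11/16$. The second entry is therefore selected with density
$(11/16)\cdot r_2/(11/8)=r_2/2$. The row as a whole delivers exactly half of the
target density $r_1+r_2$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sfrl}]
\emph{Distribution of the selected entry.} Condition on $X=x$, and omit $x$ from
$p_k$ and $c_k$. Since $\sum_k r_k=r$, we have $\sum_k p_k=1$, so $c_k$ decreases
from $c_1=2$ to the limit $1$. In particular $r_k/c_k\le1$. The entries are thus
rejected independently, those in column $k$ with probability
\[
1-\frac{p_k}{c_k}=\frac{c_{k+1}}{c_k}.
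\]
The product of these probabilities telescopes. The first $k-1$ entries of a row are
all rejected with probability $c_k/2$, and the whole row is rejected with
probability $\lim_k c_k/2=1/2$. Hence, for every Borel set $B\subseteq\Yc$, the
probability that $(j,k)$ is the first accepted entry and $\Yt_{jk}\in B$ is
\begin{equation}
2^{-(j-1)}\cdot\frac{c_k}{2}\cdot\int_B\frac{r_k(x,y)}{c_k}\,\P_Y(dy)
=2^{-j}\int_B r_k(x,y)\,\P_Y(dy). \label{eq:law}
\end{equation}
The sum of~\eqref{eq:law} over $j$ and $k$ is $\int_B r(x,y)\,\P_Y(dy)$. So some
entry is accepted almost surely, $(X,\Yt_{JK})\sim\P_{XY}$, and we may take
$Y=\Yt_{JK}$. Dividing the density $2^{-j}r_k$ in~\eqref{eq:law} by $r$, we also get
\[
\P\{J=j,\,K=k\,|\,X,Y\}=\frac{2^{-j}}{\lceil R\rceil},
\qquad j\ge1,\quad 1\le k\le\lceil R\rceil.
\]

\emph{Entropy of its index.} The row $J$ is geometric with parameter $1/2$, so
$H(J)=2$. The column $K$ is conditionally uniform, so
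$\E[K+\frac12\,|\,X,Y]=\lceil R\rceil/2+1\le(R+3)/2$. By~\eqref{eq:R} and Jensen's
inequality,
\[
\E\log\bigl(K+\tfrac12\bigr)=I+\E\log\frac{K+\frac12}{R}
\le I+\log\E\Bigl[\frac12+\frac{3}{2R}\Bigr]\le I+1.
\]
Let $a=1/(I+1)$ and $q(k)=a(k+\frac12)^{-1-a}$. By convexity,
$q(k)\le\int_k^{k+1}at^{-1-a}\,dt$, and hence $\sum_{k\ge1}q(k)\le1$. Gibbs'
inequality gives
\begin{equation}
H(K)\le\E[-\log q(K)]\le(1+a)(I+1)+\log\frac1a=I+\log(I+1)+2. \label{eq:HK}
\end{equation}

\emph{Conclusion.} Given $Z$, the variable $Y$ is a function of $(J,K)$, so
$H(Y|Z)\le H(J)+H(K)\le I+\log(I+1)+4$. Since $Z$ is independent of $X$ and
$Y=g(X,Z)$, the chain rule gives
\begin{equation}
I+I(X;Z|Y)=I(X;Y,Z)=I(X;Y|Z)=H(Y|Z). \label{eq:chain}
\end{equation}
This proves the inequality. The cardinality bound is shown in the Appendix.
\end{IEEEproof}

\begin{rem}
The cardinality bound concerns finite alphabets, as does its proof
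in~\cite{li2018}. When both alphabets are countably infinite, a countable $Z$ need
not exist. Indeed, let $X$ be geometric, and let $Y$ be uniform on
$\{1,\ldots,n\}$ given $X=n$. Then $I\le H(X)<\infty$, but an atom of $Z$ would
have probability at most $1/n$ for every $n$.
\end{rem}

\section{One-shot Channel Simulation}\label{sec:sim}

In one-shot channel simulation~\cite{harsha2010}, an encoder that observes $X$
sends a prefix-free message to a decoder, which has to output a sample from
$\P_{Y|X}$. The two parties have unlimited common randomness. Under the assumptions
of Theorem~\ref{thm:sfrl}, Definition~\ref{def:layer} gives an explicit code for
this problem.

The common randomness is the table $Z$. The encoder sends $J$ in unary, which takes
$\E[J]=2$ bits on average. It then sends $K$ using a prefix-free code with lengths
$\lceil-\log q(k)\rceil$, which exists by Kraft's inequality. The decoder outputs
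$\Yt_{JK}$. By~\eqref{eq:HK}, the expected length of the message is at most
\[
I(X;Y)+\log(I(X;Y)+1)+5,
\]
which is the bound obtained in~\cite{li2018}. The codewords do not depend on $Z$,
and they depend on $\P_{XY}$ only through $I(X;Y)$.

\begin{rem}
If $r(x,\cdot)\le m$ for an integer $m$, the encoder only has to inspect the first
$m$ entries of each row, and it inspects two rows on average. If $r(x,\cdot)$ is
unbounded, the rejection of a row may depend on infinitely many entries. This does
not affect Theorem~\ref{thm:sfrl}, which only requires $g$ to be measurable, but we
make no claim about running time in that case.
\end{rem}

\appendix[Proof of the Cardinality Bound in Theorem~\ref{thm:sfrl}]

Let $\Xc$ and $\Yc$ be finite, and let $Z$ be as in Definition~\ref{def:layer}. The
random function $\Phi=g(\cdot,Z)$ takes values in the finite set $\Yc^{\Xc}$. Fix
$y_0\in\Yc$, and associate with each $\phi\in\Yc^{\Xc}$ the vector
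\[
v(\phi)=\Bigl(H(\phi(X)),\ \bigl(\mathbf{1}\{\phi(x)=y\}\bigr)_{x\in\Xc,\,y\ne y_0}\Bigr)
\in\mathbb{R}^d,\qquad d=|\Xc|(|\Yc|-1)+1.
\]
Since $Z$ is independent of $X$, the first coordinate of $\E[v(\Phi)]$ is $H(Y|Z)$.
The other coordinates determine the distribution of $\Phi(x)$ for each $x$.

By Carath\'eodory's theorem, a point in the convex hull of a subset of
$\mathbb{R}^d$ is a convex combination of at most $d+1$ points of that subset.
Hence there is a random function $Z'$, which we take independent of $X$, that has
at most $d+1=|\Xc|(|\Yc|-1)+2$ values and satisfies $\E[v(Z')]=\E[v(\Phi)]$. Then
$Y'=Z'(X)$ satisfies $(X,Y')\sim\P_{XY}$ and $H(Y'|Z')=H(Y|Z)$.
Applying~\eqref{eq:chain} to both representations gives $I(X;Z'|Y')=I(X;Z|Y)$, so
$Z'$ has all the required properties.

\begin{thebibliography}{99}

\bibitem{elgamal2011}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University
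Press, 2011.

\bibitem{li2018}
C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications
to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11,
pp.~6967--6978, 2018, arXiv:1701.02827.

\bibitem{harsha2010}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication
complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1,
pp.~438--449, 2010.

\bibitem{braverman2014}
M.~Braverman and A.~Garg, ``Public vs private coin in bounded-round information,''
in \emph{Proc. ICALP}, 2014, pp.~502--513.

\bibitem{flamich2023a}
G.~Flamich and L.~Theis, ``Adaptive greedy rejection sampling,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2023, pp.~454--459.

\bibitem{li2021}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via
the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5,
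pp.~2624--2651, 2021.

\bibitem{li2024}
C.~T. Li, ``Pointwise redundancy in one-shot lossy compression via Poisson
functional representation,'' in \emph{Proc. Int. Zurich Seminar on Information and
Communication}, 2024, arXiv:2401.14805.

\bibitem{li2025}
C.~T. Li, ``Discrete layered entropy, conditional compression and a tighter strong
functional representation lemma,'' arXiv:2501.13736, 2025.

\bibitem{flamich2023b}
G.~Flamich, ``Greedy Poisson rejection sampling,'' in \emph{Advances in Neural
Information Processing Systems}, vol.~36, 2023, pp.~37089--37127.

\bibitem{yehudayoff2026}
A.~Yehudayoff, ``A note on shifting distributions via Poisson races,''
arXiv:2608.26996, 2026.

\bibitem{li2026}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong
functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{flamich2026}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal
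channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{hill2026}
S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is optimal for
relative entropy coding,'' arXiv:2604.23076, 2026.

\bibitem{alaei2014}
S.~Alaei, ``Bayesian combinatorial auctions: Expanding single buyer mechanisms to
many buyers,'' \emph{SIAM J. Comput.}, vol.~43, no.~2, pp.~930--972, 2014.

\bibitem{feldman2021}
M.~Feldman, O.~Svensson, and R.~Zenklusen, ``Online contention resolution schemes
with applications to Bayesian selection problems,'' \emph{SIAM J. Comput.},
vol.~50, no.~2, pp.~255--300, 2021.

\bibitem{phan2025}
B.~Phan and A.~Khisti, ``Channel simulation and distributed compression with
ensemble rejection sampling,'' arXiv:2510.05552, 2025.

\bibitem{gray2011}
R.~M. Gray, \emph{Entropy and Information Theory}, 2nd~ed. Springer, 2011.

\end{thebibliography}

\end{document}
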